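\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Abs}[1]{\left\vert #1 \right\vert}
\newcommand{\lip}[1]{\Vert #1\Vert_{L,p}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{The Role of the Norm in Limit Theorems for L-Weakly Dependent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L-weak dependence bounds the covariance of functions of two disjoint groups of variables by the product of their Lipschitz constants and a sum of coefficients $\gamma_k$. We ask how the limit theory depends on the norm in which these constants are measured. For the $\ell^1$ norm, summable coefficients are known to give a Central Limit Theorem. For the $\ell^p$ norm, $1<p\leq\infty$, we prove that a centered, stationary, square integrable sequence satisfies the Central Limit Theorem if $\gamma_k=o(k^{-2+1/p})$, and the invariance principle if it also has a moment of order larger than two. Every nonincreasing summable sequence of coefficients that violates this rate admits a bounded counterexample. For bounded variables with $\gamma_k=O(k^{-2+1/p})$ we find an exact integral test for the worst possible rate in the Strong Law of Large Numbers. For the Euclidean norm the critical decay is $k^{-3/2}$, and the critical power of the logarithm in the Strong Law is $1/3$.
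\end{abstract}

\section{Introduction}

Many limit theorems for dependent variables rest on a covariance inequality for Lipschitz functions. For associated variables, such inequalities are behind the Central Limit Theorem (CLT) of Newman~\cite{New80}, extended to an invariance principle by Newman and Wright~\cite{NW81}. They were later turned into definitions, such as the weak dependence of Doukhan and Louhichi~\cite{DL99} and the quasi-association of Bulinski and Suquet~\cite{BSu01}. The monographs \cite{BS07,Ded07} describe the resulting theory. Arab and Oliveira~\cite{AO17} introduced L-weak dependence, where the covariances in the definition of quasi-association are replaced by arbitrary summable coefficients $\gamma_k$. They proved a CLT for stationary square integrable sequences with no condition on the rate of decay. They also obtained an invariance principle, under polynomial decay and more than four moments, and rates in the Strong Law of Large Numbers, under geometric decay.

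A Lipschitz constant depends on a norm. The definition in \cite{AO17} speaks of functions on Euclidean spaces and does not name one. The proofs there use that $\cos(t(x_1+\cdots+x_n))$ has Lipschitz constant $|t|$, so the norm intended is $\ell^1$, as is customary in this subject. Since the dimension is unbounded, the Euclidean norm gives a weaker hypothesis, and the maximum norm a weaker one still. Do the limit theorems survive, and if not, how much decay of the coefficients restores them? This question does not seem to have been considered.

We answer it for all the $\ell^p$ norms, $1<p\leq\infty$. For nonincreasing summable coefficients, the CLT holds for all centered, stationary, square integrable sequences with these coefficients if and only if
$$
k^{2-1/p}\gamma_k\longrightarrow 0
$$
(Theorems~\ref{clt} and~\ref{noclt}). In particular, summability is not enough for the Euclidean norm. The same rate gives the invariance principle when there is a moment of any order larger than two. For bounded centered variables with $\gamma_k=O(k^{-2+1/p})$, and nondecreasing $b_n\geq1$, the partial sums are almost surely $o(\sqrt n\,b_n)$ throughout the class if and only if
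$$
\sum_n\frac{1}{n\,b_n^{4-2/p}}<\infty
$$
(Theorems~\ref{slln} and~\ref{noslln}). The examples proving necessity satisfy the invariance principle, and may violate the law of the iterated logarithm.

The available results on weak dependence do not reach these rates. Passing from $\ell^p$ to $\ell^1$ multiplies the Lipschitz constant of a function of $n$ variables by up to $n^{1-1/p}$, which ruins Newman's block argument. Some growth in the number of variables is allowed in \cite{DL99} and by Doukhan and Wintenberger~\cite{DW07}. However, already for $\kappa$-weak dependence, where this extra factor is absent, the invariance principle of \cite{DW07} requires a decay exponent larger than $2+1/\delta$ when there are $2+\delta$ moments. Our exponents are at most $2$ and do not depend on $\delta$. Example~\ref{outside} gives a sequence covered by our results that is not L-weakly dependent in the $\ell^1$ sense for any summable coefficients.

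The main tool is Lemma~\ref{sampling}. It writes $e^{itS}$ exactly as an average of functions of a random subsample, in which the indices close to a given one are seldom retained, and applies the covariance inequality only to the subsample. Random choices of indices were used, for variance and moment bounds under interlaced mixing, by Bradley~\cite{Br92} and by Bryc and Smole\'nski~\cite{BrS93}. We combine the lemma with the differential equation method of Tikhomirov~\cite{Tik80} and Bolthausen~\cite{Bol82}. The counterexamples borrow from Herrndorf~\cite{Her83} the idea of adding independent components whose correlations cancel. Their coefficients are computed with a covariance identity of Houdr\'e, P\'erez-Abreu and Surgailis~\cite{HPS98}.

Section~2 contains the definitions and the construction behind all the counterexamples. Section~3 proves inequalities for characteristic functions and for maxima of partial sums. These are applied to almost sure convergence in Section~4 and to convergence in distribution in Section~5.

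\section{Definitions and framework}

Let $X_n$, $n\geq1$, be centered square integrable variables. Write $S_A=\sum_{j\in A}X_j$, $S_n=X_1+\cdots+X_n$ and $M_n=\max_{k\leq n}|S_k|$. Stationarity is always meant in the strict sense. We denote the $\ell^p$ norm by $|\cdot|_p$, the restriction of a sequence $x$ to $I$ by $x_I$, and put
$$
\lip{f}=\sup_{x\neq y}\frac{|f(x)-f(y)|}{|x-y|_p}.
$$

\begin{definition}
Let $1\leq p\leq\infty$ and let $\gamma_k\geq0$, $k\geq1$, be summable. The sequence $X_n$, $n\geq1$, is L($p$)-weakly dependent with coefficients $\gamma_k$ if, for all finite disjoint sets $I,J$ and all real Lipschitz functions $f,g$,
\begin{equation}\label{def}
\Abs{\Cov(f(X_I),g(X_J))}\leq\lip{f}\lip{g}\sum_{j\in I}\sum_{k\in J}\gamma_{|j-k|}.
\end{equation}
\end{definition}

The case $p=1$ is the notion of \cite{AO17}, and the condition weakens as $p$ grows. For variables taking finitely many values, the case $p=\infty$ amounts, up to a constant, to bounding the strong mixing coefficient between $X_I$ and $X_J$ by the double sum in (\ref{def}). From now on $1<p\leq\infty$, $q$ is the conjugate exponent, and
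$$
\theta=\frac1q=1-\frac1p,\qquad r=2+2\theta=4-\frac2p,\qquad v(n)=\sum_{k\geq n}\gamma_k.
$$

\begin{remark}\label{basic}
Inequality (\ref{def}) is preserved when each $X_j$ is replaced by a $1$-Lipschitz function of $X_j$, which may depend on $j$. This applies to the truncations $g_c(x)=\max(\min(x,c),-c)$. If all $|X_j|\leq1$, composing with $g_1$ shows that only the Lipschitz constants on the cube matter. For a smooth function this constant is the supremum of $|\nabla f|_q$ over the cube.
\end{remark}

If $\Var(X_j)\leq\varepsilon$ for all $j$, then $|\Cov(X_j,X_k)|\leq\min(\varepsilon,\gamma_{|j-k|})$ for $j\ne k$. Hence, for every finite $A$ and every $m\geq1$,
\begin{equation}\label{var}
\Var(S_A)\leq2|A|\left(m\varepsilon+v(m)\right).
\end{equation}
For a stationary sequence the covariances are absolutely summable, so $\frac1n\E S_n^2$ converges to some $\sigma^2\in[0,\infty)$.

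The following sequences are uncorrelated, and their dependence is difficult to detect from a small number of coordinates.

\begin{example}\label{pulse}
{\rm
Let $\Lambda\subset\{2,4,8,\ldots\}$ and, for $n\in\Lambda$, let $K_n\geq1$ and $\varepsilon_n\in(0,1]$. Let $\psi_n$ be the function on $\mathbb Z$ equal to $1$ on $\{1,\ldots,n\}$, to $-1$ on $\{n+1,\ldots,2n\}$ and to $0$ elsewhere. A \emph{pulse} of scale $n\in\Lambda$ and position $z\in\mathbb Z$ is one of the two sequences
$$
u=\pm K_nn^{-1/2}\psi_n(\cdot-z).
$$
Let $\nu$ give mass $c_0\varepsilon_nK_n^{-r}/(2n)$ to each pulse of scale $n$, where $c_0\in(0,1)$ is fixed below. Take independent Poisson variables $N_u$ with means $\nu(\{u\})$ and put $Y=\sum_uN_uu$. Since $\int|u_k|\,d\nu\leq2\sum_{n\in\Lambda}n^{-1/2}<\infty$, this defines a symmetric stationary sequence. Its covariances are
$$
\int u_ju_k\,d\nu=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(j-k)\omega}w(\omega)\,d\omega,
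\quad
w(\omega)=c_0\sum_{n\in\Lambda}\frac{\varepsilon_nK_n^{2-r}}{n^2}\frac{|1-e^{in\omega}|^4}{|1-e^{i\omega}|^2}.
$$
The term of index $n$ is at most an absolute constant times $\min((n\omega)^2,(n\omega)^{-2})$. As $n$ runs over powers of two, we may fix an absolute constant $c_0$ for which $w\leq1$.

Let $G$ be a centered stationary Gaussian sequence with spectral density $1-w$, in the same normalization. Let $\eta$ be a sequence of independent standard normal variables. With $Y$, $G$ and $\eta$ independent, define
$$
X=Y+G+\eta.
$$
This sequence is symmetric, stationary and uncorrelated, with variance $2$. Writing $\Phi(x)=\cos x-1+x^2/2$, which lies in $[0,x^4/24]$ and increases with $|x|$, we have
\begin{equation}\label{cfpulse}
\E e^{itS_m}=\exp\left(-mt^2+\int\Phi\big(t(u_1+\cdots+u_m)\big)\,d\nu(u)\right).
\end{equation}
For later use, let $U_n$ be the set of pulses of scale $n$ with sign $+$ and position $0\leq z<n/2$. Then $\nu(U_n)=c_0\varepsilon_nK_n^{-r}/4$. On $\{1,\ldots,n\}$, a pulse in $U_n$ equals $K_nn^{-1/2}$ at more than $n/2$ points and vanishes at the others.
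}
\end{example}

\begin{lemma}\label{coef}
The sequence $X$ of Example~\ref{pulse} is L($p$)-weakly dependent with
\begin{equation}\label{gpulse}
\gamma_k=C\sum_{n\in\Lambda,\ 2n>k}\varepsilon_nn^{-1-\theta},
\end{equation}
where $C$ is an absolute constant. Thus $\gamma_k=O(k^{-1-\theta})$, and $\gamma_k=o(k^{-1-\theta})$ if $\varepsilon_n\to0$.
\end{lemma}

\begin{proof}
Let $I,J$ be disjoint and $\lip f=\lip g=1$. The vector $(Y+G)_{I\cup J}$ has the law of $L_1$, where $L_s$, $0\leq s\leq1$, is a centered square integrable L\'evy process, taken independent of $\eta$. Its L\'evy measure is the image of $\nu$ (ignoring zero jumps), and the covariance matrix $\Sigma$ of its Gaussian part satisfies
\begin{equation}\label{cancel}
\Sigma_{jk}=-\int u_ju_k\,d\nu,\qquad j\neq k.
\end{equation}
Put $F_s(x)=\E f((x+L_{1-s}+\eta)_I)$ and $H_s(x)=\E g((x+L_{1-s}+\eta)_J)$. The derivative of $f$ in the direction $u_I$ is bounded by $|u_I|_p$. Letting further derivatives fall on the Gaussian density of $\eta_I$ gives
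\begin{equation}\label{der}
|\partial_u^lF_s|\leq2|u_I|_p\,|u_I|_2^{l-1},\qquad l=1,2,3,
\end{equation}
and likewise for $H_s$, with $J$ in place of $I$.

As $\eta_I$ and $\eta_J$ are independent, $\Cov(f(X_I),g(X_J))=\Cov(F_1(L_1),H_1(L_1))$. Write $\Delta_uF(x)=F(x+u)-F(x)$. The covariance identity of \cite{HPS98}, which expresses the covariation of the square integrable martingales $F_s(L_s)$ and $H_s(L_s)$, shows that this covariance equals
$$
\int_0^1\E\left[\left(\langle\Sigma\nabla F_s,\nabla H_s\rangle+\int\Delta_uF_s\,\Delta_uH_s\,d\nu\right)(L_s)\right]ds.
$$
The two gradients are supported on disjoint sets of coordinates. By (\ref{cancel}) and the symmetry of $\nu$, the function in parentheses is therefore $\int D_u\,d\nu$, where
$$
D_u=\tfrac12\left(\Delta_uF_s\,\Delta_uH_s+\Delta_{-u}F_s\,\Delta_{-u}H_s\right)-\partial_uF_s\,\partial_uH_s.
$$
Clearly $|D_u|\leq2|u_I|_p|u_J|_p$. For a second bound, write $\Delta_{\pm u}F_s=\pm\partial_uF_s+e_\pm$ and $\Delta_{\pm u}H_s=\pm\partial_uH_s+e'_\pm$, so that
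$$
2D_u=\partial_uF_s\,(e'_+-e'_-)+\partial_uH_s\,(e_+-e_-)+e_+e'_++e_-e'_-.
$$
By (\ref{der}) and Taylor's formula, $|e_\pm|\leq|u_I|_p|u_I|_2$ and $|e_+-e_-|\leq|u_I|_p|u_I|_2^2$, with the corresponding bounds for $e'_\pm$. Together, the two estimates give
$$
|D_u|\leq C|u_I|_p|u_J|_p\min\left(1,|u_{I\cup J}|_2^2\right)\leq C|u_I|_p|u_J|_p|u_{I\cup J}|_2^{2\theta}.
$$
Suppose that $u$ has scale $n$ and that its support contains $a$ points of $I$ and $b$ points of $J$. If $ab=0$, then $D_u=0$. Otherwise $a+b\leq2ab$, and
$$
|D_u|\leq C(K_nn^{-1/2})^r(ab)^{1-\theta}(a+b)^\theta\leq2CK_n^rn^{-1-\theta}ab.
$$
Here $ab$ counts the pairs $(j,k)\in I\times J$ contained in the support of $u$. The pulses of scale $n$ covering a given pair have total mass at most $2\varepsilon_nK_n^{-r}$, and there are none unless $|j-k|<2n$. Integration with respect to $\nu$ yields (\ref{gpulse}).
\end{proof}

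\section{Inequalities for bounded variables}

In this section the sequence is centered and L($p$)-weakly dependent, not necessarily stationary, and satisfies
\begin{equation}\label{H}
|X_n|\leq1,\qquad v(n)\leq Bn^{-\theta},\qquad n\geq1.
\end{equation}
Constants $C$ may change from line to line. They depend only on $p$, $B$ and, where it appears, $T$.

\begin{lemma}\label{sampling}
Let $p<\infty$, let $I$ be finite, $k\notin I$ and $t\in\mathbb R$. Given $\rho_j\in(0,1]$, $j\in I$, put $a_j=(\rho_j^2+t^2)^{1/2}$ and $N=\big(\sum_{j\in I}a_j^{1-q}\big)^{1/q}$. Then
$$
\Abs{\E\left(X_ke^{itS_I}\right)}\leq2|t|\exp\Big(\frac{t^2}2\sum_{j\in I}\frac1{\rho_j}\Big)\sum_{j\in I}(1+Na_j)\gamma_{|j-k|}.
$$
\end{lemma}

\begin{proof}
Let $h_j(x)=(e^{itx}-1+\rho_j)/a_j$. For $|x|\leq1$,
$$
|e^{itx}-1+\rho_j|^2=\rho_j^2+(1-\rho_j)|e^{itx}-1|^2\leq a_j^2,
$$
so $|h_j(x)|\leq1$, while $|h_j'(x)|=|t|/a_j$. Put $z_j=1-\rho_j+a_j$, and note that $1\leq z_j\leq1+t^2/(2\rho_j)$. Let $A$ be a random subset of $I$ containing each $j$ independently with probability $a_j/z_j\leq a_j$, and write $\E_A$ for the average over $A$. Since $e^{itx}=1-\rho_j+a_jh_j(x)$,
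\begin{equation}\label{repr}
\prod_{j\in I}e^{itx_j}=\Big(\prod_{j\in I}z_j\Big)\,\E_A\prod_{j\in A}h_j(x_j).
\end{equation}
For fixed $A$, the real and imaginary parts of $\prod_{j\in A}h_j$ have Lipschitz constant at most $|t|\big(\sum_{l\in A}a_l^{-q}\big)^{1/q}$ on the cube. As $X_k$ is centered, (\ref{def}) gives
$$
\Big|\E\Big(X_k\prod_{j\in A}h_j(X_j)\Big)\Big|\leq2|t|\sum_{j\in I}\gamma_{|j-k|}\,\mathbb I_{\{j\in A\}}\Big(\sum_{l\in A}a_l^{-q}\Big)^{1/q}.
$$
By Jensen's inequality, the conditional mean of the last factor given $j\in A$ is at most $(a_j^{-q}+N^q)^{1/q}\leq a_j^{-1}+N$. The event $j\in A$ has probability at most $a_j$. Averaging over $A$ and using (\ref{repr}) proves the lemma.
\end{proof}

We now choose the $\rho_j$. For $p<\infty$, fix $\alpha$ with $\theta<\alpha<\min(1,p-1)$, so that also $\alpha(q-1)<1$. Put
$$
\lambda=\max(0,2\theta-1)<\theta,\qquad\beta_n=n^{\theta-\alpha}\sum_{d=1}^nd^\alpha\gamma_d.
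$$
Summation by parts gives $\sum_{d\leq n}d^\alpha\gamma_d\leq\sum_{d\leq n}d^{\alpha-1}v(d)$. Hence
\begin{equation}\label{beta}
\beta_n\leq C,\qquad\mbox{and}\qquad\beta_n\longrightarrow0\ \mbox{ if }\ v(n)=o(n^{-\theta}).
\end{equation}

\begin{lemma}\label{far}
Let $p<\infty$, $T\geq1$, $0<|t|\leq1$ and $nt^2\leq T$. For $1\leq k\leq n$, $m\geq1$ and $I=\{1\leq j\leq n:|j-k|\geq m\}$,
$$
\Abs{\E\left(X_ke^{itS_I}\right)}\leq C|t|\left(\beta_n(nt^2)^\theta+|t|^{-\lambda}v(m)\right).
$$
\end{lemma}

\begin{proof}
Put $\tau=nt^2$ and apply Lemma~\ref{sampling} with $\rho_j=(\tau/T)(|j-k|/n)^\alpha$. As $\alpha<1$, we have $t^2\sum_j\rho_j^{-1}\leq C$. From $a_j\geq\rho_j$ and $\alpha(q-1)<1$, and from $a_j\geq|t|$, we get respectively
$$
N\leq Cn^\theta\tau^{\theta-1},\qquad N\leq n^\theta|t|^{\theta-1}.
$$
Since $a_j\leq\rho_j+|t|$, the first of these bounds gives
$$
\sum_{j\in I}(1+Na_j)\gamma_{|j-k|}\leq2(1+N|t|)v(m)+C\beta_n\tau^\theta.
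$$
Finally, the two bounds on $N$ show that
$$
N|t|\leq C\min\left((n|t|)^{2\theta-1},(n|t|)^\theta\right)\leq C(n|t|)^\lambda\leq C|t|^{-\lambda},
$$
because $n|t|\leq T/|t|$.
\end{proof}

The next result takes the place of Newman's inequality.

\begin{theorem}\label{cf}
Let $1<p<\infty$ and assume (\ref{H}). There is $\kappa>0$, depending only on $p$, such that for $T\geq1$, $|t|\leq1$ and $nt^2\leq T$,
$$
\Abs{\E e^{itS_n}-e^{-t^2\E S_n^2/2}}\leq C\left(\beta_n(nt^2)^{1+\theta}+n|t|^{2+\kappa}\right).
$$
\end{theorem}

\begin{proof}
Let $\varphi(t)=\E e^{itS_n}$ and $t\neq0$. Given $m\geq1$, let $V_k$ be the sum of the $X_j$ with $1\leq j\leq n$ and $|j-k|<m$, and put $Q=\sum_{k\leq n}X_kV_k$. By (\ref{var}), $\E V_k^2\leq Cm$ and $\E S_n^2\leq Cn$. Moreover $|\E Q-\E S_n^2|\leq2nv(m)$.

We first check that $\Var(Q)\leq Cnm^2$. There are at most $4nm$ pairs $k,k'$ with $|k-k'|<2m$, and for each of them $|\Cov(X_kV_k,X_{k'}V_{k'})|\leq Cm$ by the Cauchy--Schwarz inequality. For the other pairs, expand $V_k$ and $V_{k'}$. The resulting index sets $\{k,j\}$ and $\{k',j'\}$ are disjoint, so
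$$
|\Cov(X_kX_j,X_{k'}X_{j'})|\leq4\left(\gamma_{|k-k'|}+\gamma_{|k-j'|}+\gamma_{|j-k'|}+\gamma_{|j-j'|}\right).
$$
For each of the at most $4nm^2$ choices of $k$, $j-k$ and $j'-k'$, the sum over $k'$ is at most $32v(1)$. This proves the bound on $\Var(Q)$. As $|e^{itS_n}-1|\leq|tS_n|$, it follows that
$$
\Abs{\E(Qe^{itS_n})-\varphi(t)\E Q}\leq Cnm|t|.
$$

Now write $e^{itS_n}=e^{it(S_n-V_k)}+e^{itS_n}(1-e^{-itV_k})$ and use $|1-e^{-ix}-ix|\leq x^2/2$ to obtain
$$
\Big|\varphi'(t)+t\,\E(Qe^{itS_n})-i\sum_{k=1}^n\E\left(X_ke^{it(S_n-V_k)}\right)\Big|\leq Cnmt^2.
$$
With Lemma~\ref{far} and the estimates on $Q$, this gives
$$
\Abs{\varphi'(t)+t\,\E S_n^2\,\varphi(t)}\leq Cn|t|\left(\beta_n(nt^2)^\theta+|t|^{-\lambda}v(m)+m|t|\right).
$$
Fix $\mu$ with $\lambda/\theta<\mu<1$ and take $m=\lceil|t|^{-\mu}\rceil$. The last two terms in the parentheses are then at most $C|t|^\kappa$, with $\kappa=\min(\mu\theta-\lambda,1-\mu)>0$. To finish, use
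$$
\varphi(t)-e^{-t^2\E S_n^2/2}=\int_0^te^{-(t^2-s^2)\E S_n^2/2}\left(\varphi'(s)+s\,\E S_n^2\,\varphi(s)\right)ds,
$$
where the exponential factor is at most $1$.
\end{proof}

When $p=\infty$ there is no admissible $\alpha$. In this case the decay is fast enough to control the fourth cumulants, by splitting at the largest gap as in \cite{DL99}.

\begin{lemma}\label{cum}
Let $p=\infty$ and assume (\ref{H}). Then
$$
\sum_{1\leq j_1,j_2,j_3,j_4\leq n}\Abs{{\rm cum}(X_{j_1},X_{j_2},X_{j_3},X_{j_4})}\leq Cn^2,
$$
and so $\E S_n^4\leq Cn^2$. If $v(n)=o(1/n)$, the sum is $o(n^2)$.
\end{lemma}

\begin{proof}
The quadruples with four equal indices contribute at most $Cn$. Order any other quadruple and split it into two groups at its largest gap. The cumulant is a polynomial in the mixed moments, and it would vanish if the two groups were independent. By (\ref{def}) applied to monomials, it is therefore bounded by $C\sum\gamma_d$, where $d$ runs over the distances between an index of the first group and an index of the second. For each such $d$ the quadruple has diameter at most $3d$, so a given $\gamma_d$ occurs at most $Cnd^2$ times. The total is at most
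$$
Cn\Big(1+\sum_{d<n}d^2\gamma_d\Big)\leq Cn\Big(1+2\sum_{d<n}d\,v(d)\Big),
$$
which proves both estimates of the sum. The bound on $\E S_n^4$ follows using (\ref{var}).
\end{proof}

\begin{theorem}\label{max}
Let $1<p\leq\infty$ and assume (\ref{H}). There is $\kappa>0$, depending only on $p$, such that for all $n\geq1$ and $y>0$,
$$
\prob{M_n\geq y\sqrt n}\leq C\left(y^{-r}+n^{-\kappa/4}y^{-2-\kappa}\right).
$$
\end{theorem}

\begin{proof}
We first prove that, for all $x>0$,
\begin{equation}\label{tail}
\prob{|S_n|\geq x}\leq C\left(n^{1+\theta}x^{-r}+n^{1+\kappa/4}x^{-2-\kappa}\right).
\end{equation}
For $p=\infty$ this follows from Lemma~\ref{cum}, with $\kappa=1$, say. Let $p<\infty$. We may assume $x\geq2\sqrt n$. The average of $(1-\cos s)^2$ over $[0,y]$ is bounded below by a positive constant for $y\geq1$, so
$$
\prob{|S_n|\geq x}\leq Cx\int_0^{1/x}\E(1-\cos tS_n)^2\,dt.
$$
Since $(1-\cos s)^2=\frac32-2\cos s+\frac12\cos2s$, Theorem~\ref{cf} and (\ref{beta}) allow us to replace $S_n$ by a centered normal variable of the same variance, with an error of at most $C((nt^2)^{1+\theta}+nt^{2+\kappa})$ in the integrand. For the normal variable the integrand is at most $C(nt^2)^2\leq C(nt^2)^{1+\theta}$. This proves (\ref{tail}).

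The same bound holds for the sum over any interval of length $n$. We pass to the maximum by the usual dyadic argument, for which we may assume that $n$ is a power of two. Each $S_k$, $k\leq n$, is a sum over dyadic intervals, with at most one of each length $n2^{-l}$. Hence, if $M_n\geq x$, then for some $l$ one of the $2^l$ intervals of that length has a sum of modulus at least $(1-2^{-\epsilon})2^{-\epsilon l}x$. In the union bound, a term $n^ax^{-b}$ of (\ref{tail}) contributes at most
$$
(1-2^{-\epsilon})^{-b}\,n^ax^{-b}\sum_{l\geq0}2^{l(1-a+\epsilon b)}.
$$
In both terms $a>1$, so the series converges for small $\epsilon>0$. Thus (\ref{tail}) holds for $M_n$, and we take $x=y\sqrt n$.
\end{proof}

\section{Strong laws and exact convergence rates}

\subsection{Bounded variables}

Let $b_n\geq1$ be nondecreasing. By Cauchy's condensation test, $\sum_nn^{-1}b_n^{-r}$ and $\sum_jb_{2^j}^{-r}$ converge or diverge together.

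\begin{theorem}\label{slln}
Let $1<p\leq\infty$, and let $X_n$, $n\geq1$, be centered, uniformly bounded and L($p$)-weakly dependent with $v(n)=O(n^{-1+1/p})$. If
\begin{equation}\label{test}
\sum_n\frac1{n\,b_n^{4-2/p}}<\infty,
\end{equation}
then $S_n/(\sqrt n\,b_n)\longrightarrow0$ almost surely.
\end{theorem}

\begin{proof}
After rescaling, (\ref{H}) holds. For each $\varepsilon>0$, Theorem~\ref{max} gives
$$
\sum_j\prob{M_{2^{j+1}}\geq\varepsilon2^{j/2}b_{2^j}}\leq C_\varepsilon\sum_j\left(b_{2^j}^{-r}+2^{-j\kappa/4}\right)<\infty.
$$
The result follows from the Borel--Cantelli lemma and the monotonicity of $b_n$.
\end{proof}

Condition (\ref{test}) cannot be weakened, even for slightly smaller coefficients.

\begin{theorem}\label{noslln}
Let $1<p\leq\infty$ and suppose that the series in (\ref{test}) diverges. There is a centered, bounded, stationary, L($p$)-weakly dependent sequence with $\gamma_k=o(k^{-2+1/p})$ and $\sigma^2>0$ such that
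$$
\limsup_{n\to\infty}\frac{S_n}{\sqrt n\,b_n}=+\infty\qquad\mbox{almost surely.}
$$
\end{theorem}

\begin{proof}
For $n=2,4,8,\ldots$ choose $\varepsilon_n\in(0,1]$ tending to zero so slowly that $\sum\varepsilon_n^{r+1}b_n^{-r}=\infty$. Put $K_n=b_n/\varepsilon_n$, and let $\Lambda$ consist of those $n$ for which $K_n\leq\sqrt n$. The discarded terms have a finite sum, so
\begin{equation}\label{div}
\sum_{n\in\Lambda}\varepsilon_nK_n^{-r}=\infty.
\end{equation}
Take $X$ from Example~\ref{pulse}. We show that the sequence $\sin X_k$, with partial sums $\tilde S_n$, has the required properties. It is centered by symmetry, and its coefficients are given by Lemma~\ref{coef}. Given $Y+G$, its terms are independent with variances bounded away from zero, so its limiting variance is positive.

By symmetry and (\ref{cfpulse}), for $0\leq a\leq1$ we have $\E\sin(X_k+a)=\sin a\;\E\cos X_k\geq a/(2e)$. Hence, for $n\in\Lambda$ and $u\in U_n$, the sum $\sum_{k\leq n}\sin(X_k+u_k)$ has mean at least $K_n\sqrt n/12$. Its variance is at most $Cn$ by Remark~\ref{basic} and (\ref{var}). Therefore
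\begin{equation}\label{cheb}
\prob{\sum_{k\leq n}\sin(X_k+u_k)<\frac{K_n\sqrt n}{24}}\leq\frac C{K_n^2}.
\end{equation}

Let $E_n$ be the event $\sum_{u\in U_n}N_u=1$. These events are independent, and $\sum_n\mathbb P(E_n)=\infty$ by (\ref{div}). Given $E_n$ and the pulse $u\in U_n$ that occurs, $X-u$ has the law of $X$ conditioned on the absence of pulses from $U_n$. That event has probability $e^{-\nu(U_n)}\geq1/2$. So, with $B_n=\{\tilde S_n<K_n\sqrt n/24\}$, (\ref{cheb}) gives
$$
\mathbb P(B_n\mid E_n)\leq2C/K_n^2\longrightarrow0.
$$
Let $R_m$ count the events $E_n$ with $n\leq m$ that occur, and let $R'_m$ count the events $E_n\cap B_n$ with $n\leq m$ that occur. By independence, $R_m/\E R_m\to1$ in probability, while $\E R'_m=o(\E R_m)$. Thus the nondecreasing sequence $R_m-R'_m$ tends to infinity in probability, hence almost surely. It follows that $\tilde S_n\geq\sqrt n\,b_n/(24\varepsilon_n)$ infinitely often, almost surely.
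\end{proof}

For the Euclidean norm, bounded centered variables with $\gamma_k=O(k^{-3/2})$ thus satisfy the Strong Law with rate $n^{-1/2}(\log n)^{1/3+\delta}$ for every $\delta>0$, and one cannot take $\delta=0$.

\subsection{Unbounded variables}

An interpolation between (\ref{var}) and Theorem~\ref{max} removes the boundedness, at the price of a smaller tail exponent.

\begin{theorem}\label{unb}
Let $1<p\leq\infty$, and let $X_n$, $n\geq1$, be centered, stationary and L($p$)-weakly dependent, with $v(n)=O(n^{-1+1/p})$ and $\E|X_1|^{2+\delta}<\infty$ for some $\delta>0$. There are $s>2$ and $C<\infty$ such that
\begin{equation}\label{maxs}
\prob{M_n\geq y\sqrt n}\leq Cy^{-s},\qquad n\geq1,\ y>0.
\end{equation}
In particular, $S_n=o(\sqrt{n\log n})$ almost surely.
\end{theorem}

\begin{proof}
Put $f_0=g_1$ and $f_l=g_{2^l}-g_{2^{l-1}}$ for $l\geq1$. These functions are $1$-Lipschitz, and $S_n=\sum_{l\geq0}S_n^{(l)}$, where $S_n^{(l)}=\sum_{k\leq n}(f_l(X_k)-\E f_l(X_k))$. We have $\Var(f_l(X_1))\leq C2^{-l\delta}$, so (\ref{var}) with $m=\lceil2^{l\delta/2}\rceil$ gives
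$$
\Vert S_n^{(l)}\Vert_2\leq C2^{-l\delta\theta/4}\sqrt n.
$$
The terms of $S_n^{(l)}$, divided by $2^{l+1}$, satisfy (\ref{H}) with $B$ independent of $l$. For a fixed $s_0$ with $2<s_0<\min(r,2+\kappa)$, Theorem~\ref{max} then gives
$$
\Vert S_n^{(l)}\Vert_{s_0}\leq C2^l\sqrt n.
$$
By H\"older's inequality, if $s>2$ is close enough to $2$, then $\Vert S_n^{(l)}\Vert_s\leq C2^{-cl}\sqrt n$ for some $c>0$. Summing over $l$ yields $\prob{|S_n|\geq x}\leq Cn^{s/2}x^{-s}$, and the dyadic argument in the proof of Theorem~\ref{max} gives (\ref{maxs}). The last assertion follows as in Theorem~\ref{slln}, since $\sum_jj^{-s/2}<\infty$.
\end{proof}

For comparison, Theorem~13 of \cite{AO17} assumes $p=1$, geometric decay and exponential moments, and gives a rate that is weaker by a small power of $n$.

\section{A Central Limit Theorem and its converse}

Let $\xi_n(t)=S_{\lfloor nt\rfloor}/\sqrt n$, $0\leq t\leq1$, and let $W$ be a standard Brownian motion. A normal law with variance zero is understood as a point mass.

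\begin{theorem}\label{clt}
Let $1<p\leq\infty$, and let $X_n$, $n\geq1$, be centered, stationary, square integrable and L($p$)-weakly dependent, with
\begin{equation}\label{crit}
n^{1-1/p}\,v(n)\longrightarrow0.
\end{equation}
Then the finite dimensional distributions of $\xi_n$ converge to those of $\sigma W$. In particular, $S_n/\sqrt n$ converges in distribution to $N(0,\sigma^2)$. If $\E|X_1|^{2+\delta}<\infty$ for some $\delta>0$, then $\xi_n$ converges in distribution to $\sigma W$ in $\mathbb D[0,1]$.
\end{theorem}

Condition (\ref{crit}) holds when $\gamma_k=o(k^{-2+1/p})$. At $p=1$ it would read $v(n)\to0$, which is the hypothesis of the CLT in \cite{AO17}.

\medskip
\begin{proof}
As the covariances of the sequence are absolutely summable, the covariance function of $\xi_n$ converges to that of $\sigma W$. Under the moment of order $2+\delta$, (\ref{maxs}) gives $y^2\sup_n\prob{M_n\geq y\sqrt n}\to0$ as $y\to\infty$. By stationarity and Theorem~8.4 of \cite{Bil68}, the polygonal versions of $\xi_n$ are tight in $C[0,1]$. They differ from $\xi_n$ by at most $\max_{k\leq n}|X_k|/\sqrt n$, which tends to zero in probability. So $\xi_n$ is tight and its limit points are continuous. It remains to prove the first assertion. We begin with bounded variables, and assume after rescaling that $|X_k|\leq1$.

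Let $p<\infty$. A linear combination of finitely many values of $\xi_n$ has the form $un^{-1/2}\sum_{k\leq n}w_{n,k}X_k$, with $u$ fixed and $|w_{n,k}|\leq1$. By Remark~\ref{basic}, Theorem~\ref{cf} applies to the variables $w_{n,k}X_k$, with $t=u/\sqrt n$ and $n$ large. The error is at most $C(\beta_n+n^{-\kappa/2})$, which tends to zero by (\ref{beta}). The Cram\'er--Wold device concludes this case.

Let $p=\infty$, and let $\xi$ be a limit point of $\xi_n$. Take $s_1,\ldots,s_d\leq s<s'<t$ and real numbers $u_1,\ldots,u_d$. The variable $F=\exp(i\sum_lu_l\xi_n(s_l))$ is a function of $X_1,\ldots,X_{\lfloor ns\rfloor}$ with Lipschitz constant at most $C\sqrt n$. Applying (\ref{def}) to $F$ and each $X_k$ with $\lfloor ns'\rfloor<k\leq\lfloor nt\rfloor$, we find
$$
\Abs{\E\big((\xi_n(t)-\xi_n(s'))F\big)}\leq Cn\,v(\lfloor n(s'-s)\rfloor)\longrightarrow0.
$$
Second moments are bounded, so we may pass to the limit and then let $s'\downarrow s$. This shows that $\xi$ is a continuous square integrable martingale in its natural filtration. By Lemma~\ref{cum}, the joint fourth cumulants of the increments of $\xi_n$ tend to zero. Their mixed moments of orders two and four therefore converge to those of $\sigma W$, and Fatou's lemma gives, for every $K\geq1$,
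$$
\E\left(\sum_{l=1}^K\Big(\xi\big(\tfrac{lt}K\big)-\xi\big(\tfrac{(l-1)t}K\big)\Big)^2-\sigma^2t\right)^2\leq\frac{2\sigma^4t^2}K.
$$
The quadratic variation of $\xi$ is thus $\sigma^2t$, and by L\'evy's theorem $\xi$ has the law of $\sigma W$.

For square integrable variables, let $S_n^c$ be the partial sums of $g_c(X_k)-\E g_c(X_k)$, with limiting variance $\sigma_c^2$. The function $x-g_c(x)$ is $1$-Lipschitz and $\Var(X_1-g_c(X_1))\to0$. So (\ref{var}), letting first $c$ and then $m$ tend to infinity, shows that
\begin{equation}\label{trunc}
d_c:=\sup_n\frac{\Vert S_n-S_n^c\Vert_2}{\sqrt n}\longrightarrow0,\qquad c\to\infty.
\end{equation}
In particular $|\sigma_c-\sigma|\leq d_c$. The convergence of the finite dimensional distributions now passes from the truncated sequences to the original one.
\end{proof}

We next show that, among monotone coefficients, nothing weaker than this rate suffices.

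\begin{theorem}\label{noclt}
Let $1<p\leq\infty$, and let $\gamma_k^*$ be nonincreasing and summable, with $\limsup_kk^{2-1/p}\gamma_k^*>0$. There is a centered, bounded, stationary sequence, L($p$)-weakly dependent with coefficients $\gamma_k^*$, for which $\sigma^2>0$ and $S_n/\sqrt n$ does not converge in distribution to any normal law.
\end{theorem}

\begin{proof}
By monotonicity, there are $a>0$ and an infinite set $\Lambda\subset\{2,4,8,\ldots\}$ such that $\gamma_{2n}^*\geq an^{-1-\theta}$ for $n\in\Lambda$. Take $X$ from Example~\ref{pulse} with $K_n=\varepsilon_n=1$. If $n$ is the least element of $\Lambda$ with $2n>k$, the coefficients (\ref{gpulse}) satisfy
$$
\gamma_k\leq2Cn^{-1-\theta}\leq\frac{2C}a\gamma_{2n}^*\leq\frac{2C}a\gamma_k^*.
$$
Keeping only the pulses of $U_n$ in (\ref{cfpulse}) gives
\begin{equation}\label{gap}
\E e^{iS_n/\sqrt n}\geq e^{-1+c_1\varepsilon_n},\qquad n\in\Lambda,\qquad c_1=\frac{c_0\Phi(1/2)}4>0.
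\end{equation}
Now truncate, and use (\ref{trunc}), whose proof needs only summable coefficients. The characteristic functions are real by symmetry, and $\sigma_c\to\sqrt2$. Hence, for a large fixed $c$, we have $\sigma_c>0$ and
$$
\inf_{n\in\Lambda}\E e^{iS_n^c/\sqrt n}\geq e^{-1+c_1}-d_c>e^{-\sigma_c^2/2}.
$$
So $S_n^c/\sqrt n$ does not converge to $N(0,\sigma_c^2)$. No other normal limit is possible, because $\gamma_k=O(k^{-1-\theta})$ and Theorem~\ref{max} make $(S_n^c)^2/n$ uniformly integrable. A small enough multiple of $g_c(X_k)$ admits the coefficients $\gamma_k^*$ and has all the stated properties.
\end{proof}

Finally, Theorem~\ref{clt} cannot be reduced to the case $p=1$ by a better choice of the coefficients.

\begin{example}\label{outside}
{\rm
In Example~\ref{pulse}, let $\Lambda$ consist of the numbers $n_l=2^{2^l}$, $l\geq1$, with $K_{n_l}=1$ and $\varepsilon_{n_l}=1/l$. The pulses are bounded, so $X_1$ has moments of all orders. By Lemma~\ref{coef} and Theorem~\ref{clt}, $X$ satisfies the invariance principle.

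Write $\varphi_m(t)=\E e^{itS_m}$, and take $n=n_l$, $m=\sqrt{n_l}$ and $t=n^{-1/2}$. Every pulse satisfies $|u_1+\cdots+u_m|\leq\sqrt m$, and $\int(u_1+\cdots+u_m)^2d\nu\leq m$ because $w\leq1$. By (\ref{cfpulse}), $\varphi_m(t)^{n/m}\leq\exp(-1+m/(24n))$. Inequality (\ref{gap}) holds here as well, so
$$
\varphi_n(t)-\varphi_m(t)^{n/m}\geq e^{-1}\left(\frac{c_1}l-\frac1{\sqrt{n_l}}\right),
$$
and the sum of these differences over $l$ diverges.

Suppose that $X$ were L($1$)-weakly dependent with summable coefficients $\gamma'_k$. Separating the $n/m$ blocks of length $m$ one at a time, as in Newman's inequality \cite{New80,AO17}, would give
$$
\Abs{\varphi_n(t)-\varphi_m(t)^{n/m}}\leq4\sum_{k<n_l}\min\Big(1,\frac k{\sqrt{n_l}}\Big)\gamma'_k.
$$
The sum of the right side over $l$ is at most $12\sum_k\gamma'_k<\infty$, a contradiction.
}
\end{example}

\begin{remark}
We do not know whether the moment of order $2+\delta$ can be dropped from the functional part of Theorem~\ref{clt}. The exact test (\ref{test}) has been proved for bounded variables only.
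\end{remark}

\end{document}
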